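# Short proofs and corrected asymptotics for continuously additive models

Claude

*Autonomous unpublished manuscript*

## Summary

We revisit the theory of Müller et al. (2013) for penalized step-function fits of continuously additive models. Their main bound on the average mean square error is false as stated, because it restricts neither the tuning parameter nor the shape of the grid. We give counterexamples and prove a corrected finite-sample bound, for Lipschitz surfaces and errors of bounded variance, by completing a square. The published bound follows when the two grid sizes have the same order, the tuning parameter is bounded, and the penalty is the second-difference penalty or has bounded norm. The conditions of the published central limit theorem are incompatible. For errors independent of the predictors, we prove asymptotic normality at a newly drawn predictor under compatible conditions that make leverage, shrinkage and approximation error small.

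*Some key words:* Counterexample; Exchangeability; Functional regression; Leverage; Oracle inequality; Penalized least squares.

## 1. Introduction

A continuously additive model expresses the mean of a scalar response as the integral of an unknown surface along the graph of a predictor curve (Müller et al., 2013; McLean et al., 2014). Müller et al. (2013) estimated the surface by a penalized step function. Their Theorem 1, which we regard as the main result, bounds the average mean square error, and their Theorem 2 concerns prediction at a new curve. The first is argued by diagonalizing the penalty relative to the design, as in Claeskens et al. (2009), and the second by matrix Taylor expansions. Later work includes minimax rates for a reproducing kernel estimator in this model (Wang & Ruppert, 2015) and a general theory of penalized splines (Huang & Su, 2021). Both rely on eigenvalue estimates.

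Neither theorem can be proved at its full published strength, since both have counterexamples. We are not aware of an earlier correction. Here we prove a corrected form of the main theorem in a few lines, with no eigenvalues, matrix inverses, formula for the estimator or bias-variance decomposition. For the second-difference penalty, nonrandom tuning, and grids at least as fine in time as in the predictor value, it recovers the published bound in every case where that bound holds uniformly over surfaces with a given Lipschitz constant. We also replace the pointwise theorem by one with modified hypotheses.

The tools are not new. The first step is the convexity inequality behind sharp oracle inequalities (Koltchinskii et al., 2011; Bellec et al., 2017, Proposition 3.2), which for a quadratic criterion is elementary algebra. Bounding shrinkage by the penalty of a comparison function and the leave-one-out identity both go back at least to Craven & Wahba (1979). Our use of exchangeability follows Forster & Warmuth (2002) and Mourtada & Rosasco (2022), and the link between leverage and normality is due to Huber (1973). We prove each of these steps where it is used.

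## 2. Continuously additive modelling

Let $(X_i,Y_i)$ $(i=1,\ldots,n)$ be independent copies of $(X,Y)$, where $X:[0,1]\to[0,1]$ is a continuous random curve and

$$
Y=\theta(X)+\epsilon,\quad \theta(X)=\int_0^1 g\{t,X(t)\}\,dt,\quad E(\epsilon\mid X)=0,\quad \operatorname{var}(\epsilon\mid X)\le\sigma^2. \tag{1}
$$

Any intercept is absorbed in $g$. Müller et al. (2013) impose the following conditions. Our error bounds need only the first, and our counterexamples satisfy both.

*Property* 1. For some $L>0$, $|g(t,x)-g(t',x')|\le L(|t-t'|+|x-x'|)$.

*Property* 2. Each $X(t)$ has a positive density on $[0,1]$.

Partition $[0,1]^2$ into $p\times q$ equal bins with midpoints $(t_j,x_k)$, where $r=\min(p,q)\ge3$. Let $Z_X\in\mathbb R^{pq}$ list the times $Z_{jk}(X)$ that the graph of $X$ spends in the bins. Then

$$
Z_{jk}(X)\ge0,\qquad \sum_k Z_{jk}(X)=1/p,\qquad \|Z_X\|^2\le 1/p. \tag{2}
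$$

With $\gamma_{jk}=g(t_j,x_k)$, Property 1 applied within each bin gives

$$
|\theta(X)-Z_X^{T}\gamma|\le\delta=\frac L2\Big(\frac1p+\frac1q\Big)\le \frac Lr. \tag{3}
$$

Let $Z$ have rows $Z_{X_i}^T$, and let $\Pi$ be the orthogonal projection onto its column space. From now on $Y$, $\theta$ and $\epsilon$ denote the vectors with entries $Y_i$, $\theta(X_i)$ and $\epsilon_i$. For $\lambda\ge0$ and a nonrandom positive-semidefinite matrix $P$, put

$$
F_y(\beta)=\|y-Z\beta\|^2+\lambda\beta^TP\beta. \tag{4}
$$

As in the proofs of Müller et al. (2013), $\hat\gamma$ minimizes $F_Y$, the fitted values are $\hat\theta=Z\hat\gamma$, and the prediction at a curve $x$ is $\hat\theta(x)=Z_x^T\hat\gamma$.

The second-difference penalty $P_S$ is defined by

$$
\beta^TP_S\beta=p^2\sum(\beta_{j-1,k}-2\beta_{jk}+\beta_{j+1,k})^2+q^2\sum(\beta_{j,k-1}-2\beta_{jk}+\beta_{j,k+1})^2,
$$

each sum running over the indices for which its terms exist. The two kinds of second difference of $\gamma$ are bounded by $2L/p$ and $2L/q$, so

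$$
\gamma^TP_S\gamma\le 8L^2pq. \tag{5}
$$

The remaining notation is not needed for the proof of Theorem 1. Write $A^-$ for the Moore–Penrose inverse, $\|A\|$ for the spectral norm, and $H=Z^TZ$. The normal equations $(H+\lambda P)\beta=Z^Ty$ show that every minimizer of $F_y$ has $Z\beta=Sy$, where $S=Z(H+\lambda P)^-Z^T$, and that $\min F_y=y^T(I-S)y$. This minimum is nonnegative and $S=\Pi S\Pi$, so $0\le S\le\Pi$ in the semidefinite order.

## 3. Asymptotic properties

### 3·1. Average mean square error

Let $\mathcal X_n=\{X_1,\ldots,X_n\}$ and $\mathrm{AMSE}=n^{-1}E(\|\hat\theta-\theta\|^2\mid\mathcal X_n)$. Theorem 1 of Müller et al. (2013) asserts that, under Properties 1 and 2, if $p,q\to\infty$ and $pq/n\to0$, then

$$
\mathrm{AMSE}=O_p\left\{\frac1n\sum_{\ell=1}^{pq}\frac1{(1+\lambda d_\ell)^2}+\frac{\lambda^2}{n}\sum_{\ell=1}^{pq}\frac{d_\ell^2}{(1+\lambda d_\ell)^2}+\frac1{pq}\right\}, \tag{6}
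$$

where the $d_\ell\ge0$ are the eigenvalues of $(H^-)^{1/2}P(H^-)^{1/2}$.

The eigenvalues have no effect on this assertion. Since $1/2\le(1+u^2)/(1+u)^2\le1$ for $u\ge0$, statement (6) is equivalent to

$$
\mathrm{AMSE}=O_p(B_n),\qquad B_n=\frac{pq}n+\frac1{pq}. \tag{7}
$$

It therefore claims consistency however large $\lambda$ is. Two steps of the published argument fail. A vector of squared norm $\|\Pi\theta\|^2$, typically of order $n$, is treated as bounded in probability, and $(1/p+1/q)^2$ is treated as $O\{(pq)^{-1}\}$. Counterexamples are given in §§4·2 and 4·3. The corrected result is as follows, with proofs in the Appendix.

**Theorem 1.** *Assume Property 1. For every realization of the data, every $\lambda\ge0$ and every $\beta\in\mathbb R^{pq}$,*

$$
\|\hat\theta-\theta\|^2\le\|\Pi\epsilon\|^2+\|\theta-Z\beta\|^2+\lambda\beta^TP\beta. \tag{8}
$$

*Consequently, for nonrandom $\lambda$,*

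$$
\mathrm{AMSE}\le\frac{\sigma^2pq}{n}+\delta^2+\frac\lambda n\gamma^TP\gamma. \tag{9}
$$

*If in addition $P=P_S$, then, with $\tau=\lambda pq/(nr^2)$,*

$$
\mathrm{AMSE}\le\frac{\sigma^2pq}{n}+\frac{2L^2}{r^2}+4L^2\tau^{1/2}. \tag{10}
$$

In each bound the three terms account for noise, approximation and shrinkage. The matrix $Z$ may have any rank. Because (8) holds for every realization, (9) and (10) also cover a tuning parameter chosen from a nonrandom interval $[0,\Lambda]$ by any rule, including crossvalidation, with $\Lambda$ in place of $\lambda$.

**Corollary 1.** *Assume Property 1, let $\lambda$ be nonrandom, and let $p,q\to\infty$ with $pq/n\to0$.*

(a) *The published bound (6) holds if $r^{-2}+\lambda\gamma^TP\gamma/n=O(B_n)$. In particular, it holds if $p\asymp q$, $\lambda=O(1)$, and either $P=P_S$ or $\|P\|=O(1)$.*

(b) *For $P=P_S$, it holds if*

$$
r^{-2}+\tau^{1/2}=O(B_n). \tag{11}
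$$

*When $p\ge q$, condition (11) is necessary and sufficient for (6) to hold, for each predictor process with Property 2, uniformly over surfaces with Lipschitz constant $L$.*

For $p\asymp q$, condition (11) reads $\lambda=O\{(pq)^2/n+n/(pq)^2\}$.

### 3·2. Prediction at a new curve

Suppose now that the errors are independent of the predictors and have variance $\sigma^2>0$. Let $\rho_1$ be the smallest positive eigenvalue of $R=H/n$, and put

$$
b_\lambda(x)=-\frac\lambda nZ_x^TR^-P\gamma,\qquad v(x)=\frac{\sigma^2}nZ_x^TR^-Z_x.
$$

Biases and variances below are conditional on $\mathcal X_n$ and $x$. Theorem 2 of Müller et al. (2013) asserts that, if $\lambda\to\infty$ and $\lambda/(n\rho_1)=o_p(1)$, then

$$
\operatorname{bias}\{\hat\theta(x)\}=b_\lambda(x)\{1+o_p(1)\}+O_p(1/r),\qquad \operatorname{var}\{\hat\theta(x)\}=v(x)\{1+o_p(1)\}. \tag{12}
$$

Both formulae can fail, as shown in §4·4. The theorem further asserts asymptotic normality if also $r^2/n\to\infty$ and $\lambda^2/(n\rho_1^2)=O_p(1)$. That assertion is vacuous: (2) gives $\rho_1\le\operatorname{tr}(R)\le1/p$, so $\lambda^2/(n\rho_1^2)\ge\lambda^2p^2/n\to\infty$.

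To state a replacement, let $\gamma_\lambda$ minimize the noise-free criterion $F_{Z\gamma}$, and define

$$
b(x)=-\frac\lambda nZ_x^TR^-P\gamma_\lambda,\qquad \eta=\frac{\lambda\|P\|}{n\rho_1}.
$$

**Theorem 2.** *Assume Property 1 and errors independent of the predictors, with variance $\sigma^2>0$. Let $\lambda$ be nonrandom and let $x$ be a copy of $X$ independent of the data. Suppose that $n\rho_1\to\infty$ and $\eta\to0$ in probability. Then, with probability tending to one, $\hat\theta(x)$ does not depend on the choice of minimizer, and the following statements hold.*

(a) *The bias and variance satisfy*

$$
\operatorname{bias}\{\hat\theta(x)\}=b(x)+O_p(1/r),\qquad \operatorname{var}\{\hat\theta(x)\}=v(x)\{1+o_p(1)\}. \tag{13}
$$

(b) *If also $r^2v(x)\to\infty$ in probability, then the conditional law of*

$$
\{\hat\theta(x)-\theta(x)-b(x)\}/v(x)^{1/2} \tag{14}
$$

*converges weakly to $N(0,1)$, in probability.*

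(c) *If $P$ is a positive multiple of $P_S$ and the $X(t)$ have uniformly bounded densities, then $b(x)$ and $b_\lambda(x)$ are both $o_p(1/r)$. Hence (12) holds, and $b_\lambda(x)$ may replace $b(x)$ in part* (b).

When $\|P\|=O(1)$, as the published argument implicitly requires, the hypotheses of (12) imply our conditions on $n\rho_1$ and $\eta$. The condition $r^2v(x)\to\infty$ is the one identified in that argument for making approximation bias negligible.

## 4. Examples

### 4·1. Constant predictor curves

Throughout this section $X(t)\equiv U$, where $U$ is uniform on $[0,1]$, so Property 2 holds. The errors are standard normal and independent of the predictors, $\lambda$ is nonrandom, $p\ge q\to\infty$ and $pq/n\to0$.

Let $k(i)$ index the interval containing $U_i$, and let $N_k$ count the observations in interval $k$. Since $q^2/n\to0$, Chebyshev's inequality and a union bound give $\max_k|qN_k/n-1|=o_p(1)$. For a vector $\beta$, write $c_k=p^{-1}\sum_j\beta_{jk}$ and $\Delta_sc_k=c_{k-s}-2c_k+c_{k+s}$. Then, using Jensen's inequality,

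$$
(Z\beta)_i=c_{k(i)},\qquad \beta^TP_S\beta\ge pq^2\sum_k(\Delta_1c_k)^2. \tag{15}
$$

### 4·2. Unbalanced grids

Take $g(t,x)=x-1/2$, with any $P$ and $\lambda$. Let $\bar U_k$ be the sample mean in interval $k$. Every fit is constant on each interval, so

$$
\|\hat\theta-\theta\|^2\ge\sum_i(U_i-x_{k(i)})^2-\sum_kN_k(\bar U_k-x_k)^2.
$$

The variables $q(U_i-x_{k(i)})$ are independent, uniform on $[-1/2,1/2]$, and independent of the labels $k(i)$. The first sum is thus $n\{1+o_p(1)\}/(12q^2)$, and the second has mean at most $1/(12q)$. Therefore

$$
\mathrm{AMSE}\ge\frac{1+o_p(1)}{12q^2}. \tag{16}
$$

For $q\sim n^{1/6}$ and $p=q^2$, this lower bound has order $n^{-1/3}$, whereas $B_n\asymp n^{-1/2}$. So (6) fails for every choice of penalty.

### 4·3. Heavy penalization

Let $P=P_S$, so that $\tau=\lambda p/(nq)$. Take

$$
g(t,x)=h\cos(\pi x/h),\qquad h=s/q,
$$

where $s$ is an integer, $2\le s\le q/4$ and $9h^4\le\tau$. Here $L=\pi$. Centring $g$ would not change $\hat\theta-\theta$, because constants are unpenalized.

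Put $f_k=h\cos(\pi x_k/h)$ and $\|c\|_q^2=q^{-1}\sum_k c_k^2$, summing over the indices at which a sequence is defined. We have $\Delta_sf_k=-4f_k$, and any $s$ consecutive values of $f_k^2$ sum to $sh^2/2$. The range $s<k\le q-s$ contains at least $q/(4s)$ disjoint runs of this length. Hence $\|\Delta_sf\|_q\ge4h/\sqrt8\ge4h/3$.

Let $\beta$ minimize $F_\theta$, so that $Z\beta=E(\hat\theta\mid\mathcal X_n)$. Since $\lambda\beta^TP_S\beta\le F_\theta(0)\le nh^2$, (15) gives $\|\Delta_1c\|_q\le h/(q^2\tau^{1/2})$. The identity $\Delta_sc_k=\sum_{|i|<s}(s-|i|)\Delta_1c_{k+i}$ then yields

$$
\|\Delta_sc\|_q\le s^2\|\Delta_1c\|_q\le h^3\tau^{-1/2}\le h/3.
$$

Thus $4\|f-c\|_q\ge\|\Delta_s(f-c)\|_q\ge h$. With probability tending to one, all $N_k\ge n/(2q)$, and then

$$
\mathrm{AMSE}^{1/2}\ge\frac{\|\theta-Z\beta\|}{n^{1/2}}\ge\frac{\|f-c\|_q}{\sqrt2}-\frac\pi{2q}\ge\frac h6-\frac2q. \tag{17}
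$$

In particular, let $p=q$ be a multiple of four, $\lambda=n$ and $h=1/4$. For the fixed, smooth, centred surface $\cos(4\pi x)/4$, the error stays bounded away from zero while $B_n\to0$. So (6) also fails on balanced grids.

### 4·4. Pointwise prediction

Let $p=q$ be even. The distinct rows of $Z$ are orthogonal, with squared norm $1/p$, and are eigenvectors of $H$ with eigenvalues $N_k/p$. Hence $n\rho_1=(n/q^2)\{1+o_p(1)\}$. For a new constant curve $x$ in interval $k$, the vector $w=ZH^-Z_x$ has entries $1_{\{k(i)=k\}}/N_k$, and $v(x)=1/N_k$.

*The conditions of Theorem 2 are compatible.* Take $q\sim n^{2/5}$, $P=P_S/q^2$ and $\lambda=n^{1/10}$. Then $\|P\|\le32$, both $n\rho_1$ and $r^2v(x)$ have order $n^{1/5}$, and $\eta=O_p(n^{-1/10})$. All three parts apply.

In the remaining examples $q\sim n^{1/4}$ and $\lambda=n^{3/8}$, so the published hypotheses of (12) hold.

*The factor $\|P\|$ in $\eta$ cannot be omitted.* Let $P=P_S$ and write $Sw=Z\beta$, where $\beta$ minimizes $F_w$. The prediction is $w^TSY$, with variance $\|Sw\|^2$. If (12) held, then $0\le S\le I$ would give

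$$
\|w-Sw\|^2\le\|w\|^2-\|Sw\|^2=o_p(1/N_k).
$$

Since $1<k<q$ with probability tending to one, this forces $N_k\Delta_1c_k\to-2$ in probability. But (15) gives $\lambda q^3(\Delta_1c_k)^2\le F_w(0)=1/N_k$. Thus $(N_k\Delta_1c_k)^2\le N_k/(\lambda q^3)=o_p(1)$, a contradiction.

*For a general bounded penalty, $b_\lambda$ cannot replace $b$.* Let $g(t,x)=x-1/2$, and let $P$ project onto the coordinates with $j\le p/2$. Any values $c_k$ can be attained at zero penalty, so the bias is $\bar U_k-x=O(1/q)$. However,

$$
b_\lambda(x)=-\frac{\lambda p}{2N_k}\Big(x_k-\frac12\Big)
$$

has exact order $n^{-1/8}$ in probability, contradicting (12).

*The new curve cannot be arbitrary.* Let $P=P_S$ and $g(t,x)=(t-1/2)(x-1/2)$. Then $\theta=0$ and $P_S\gamma=0$. At the curve $x(t)=t$, the minimum-norm minimizer gives a prediction with mean zero, and $b_\lambda(x)=0$, yet $\theta(x)=1/12$.

## Appendix

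### Technical details

*Proof of Theorem* 1. Put $z=Z(\hat\gamma-\beta)$. Since $F_Y$ is quadratic and is minimized at $\hat\gamma$,

$$
F_Y(\beta)-F_Y(\hat\gamma)=\|z\|^2+\lambda(\hat\gamma-\beta)^TP(\hat\gamma-\beta)\ge\|z\|^2.
$$

Substituting $Y=\theta+\epsilon$ and discarding $\lambda\hat\gamma^TP\hat\gamma\ge0$ gives

$$
\|\hat\theta-\theta\|^2-\|\theta-Z\beta\|^2-\lambda\beta^TP\beta\le2\epsilon^Tz-\|z\|^2=\|\Pi\epsilon\|^2-\|\Pi\epsilon-z\|^2,
$$

where the equality uses $z=\Pi z$. This proves (8). Since $E(\|\Pi\epsilon\|^2\mid\mathcal X_n)\le\sigma^2\operatorname{tr}(\Pi)\le\sigma^2pq$, taking $\beta=\gamma$ and using (3) proves (9).

For (10), we choose $\beta$ by the classical Steklov averaging. Extend $g$ to $\mathbb R^2$ by moving each argument to the nearest point of $[0,1]$, which preserves Property 1. Let $g_h(t,x)=E\{g(t+hV_1,x+hV_2)\}$, with $V_1,V_2$ independent and uniform on $[-1,1]$. Then $|g_h-g|\le Lh$, and

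$$
\partial_tg_h(t,x)=\frac1{2h}E\{g(t+h,x+hV_2)-g(t-h,x+hV_2)\}
$$

is Lipschitz in $t$ with constant $L/h$. The same holds with the arguments interchanged.

The second differences of $\beta_{jk}=g_h(t_j,x_k)$ are therefore bounded by $L/(hp^2)$ and $L/(hq^2)$, so $\beta^TP_S\beta\le2L^2pq/(h^2r^2)$. By (3) and (8),

$$
\mathrm{AMSE}\le\frac{\sigma^2pq}n+\frac{2L^2}{r^2}+2L^2h^2+\frac{2L^2\tau}{h^2}.
$$

Take $h=\tau^{1/4}$, or let $h\to0$ if $\tau=0$. □

*Proof of Corollary* 1. The sufficient conditions follow from (7), (9) and (10), and the bound (10) depends on $g$ only through $L$. For the special case in (a), $p\asymp q$ gives $r^{-2}=O\{(pq)^{-1}\}$, while $\gamma^TP\gamma=O(pq)$ by (5) or by the boundedness of $g$ and $\|P\|$.

For necessity, use the surfaces of §§4·2 and 4·3, rescaled to have Lipschitz constant $L$. This multiplies the lower bounds by constants. First, (16) forces $q^{-2}=O(B_n)$. Next put $m=\min(\tau^{1/4}/2,1/4)$ and $s=\lfloor qm\rfloor$. Along indices with $s<24$, we have $m^2=O(q^{-2})=O(B_n)$. Along the others, (17) applies with $h=s/q\ge m/2$, and its right-hand side is at least $h/12$. So again $m^2=O(B_n)$. Since $B_n\to0$, it follows that $\tau^{1/2}=O(B_n)$. □

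*Proof of Theorem* 2. Append the row $Z_x^T$ to $Z$, and mark the resulting matrices with tildes. Let $\kappa\le\kappa_0$ be the last diagonal entries of $\tilde S$ and $\tilde\Pi$. By (2), $\rho_1\operatorname{rank}(Z)\le\operatorname{tr}(R)\le1$, so $\operatorname{rank}(Z)/n=o_p(1)$. Exchangeability and bounded convergence give

$$
E(\kappa_0)=E\{\operatorname{rank}(\tilde Z)\}/(n+1)\to0.
$$

We may therefore work on the event $\kappa_0\le1/2$. On this event $Z_x$ lies in the row space of $Z$, since otherwise the last coordinate vector would lie in the column space of $\tilde Z$, giving $\kappa_0=1$. With $w=ZH^-Z_x$ and $a=Sw$, it follows that, for every minimizer,

$$
Z_x=Z^Tw,\qquad \hat\theta(x)=a^TY,\qquad v(x)=\sigma^2\|w\|^2.
$$

To find the variance, take $y$ in the column space of $Z$. The vector $\beta=H^-Z^Ty$ satisfies $Z\beta=y$ and $\|\beta\|^2\le\|y\|^2/(n\rho_1)$, so

$$
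0\le y^T(\Pi-S)y=\min F_y\le\lambda\beta^TP\beta\le\eta\|y\|^2.
$$

Thus $\|\Pi-S\|\le\eta$ and $\|a-w\|\le\eta\|w\|$. The variance $\sigma^2\|a\|^2$ is therefore $v(x)\{1+o_p(1)\}$.

For the bias, write $e=\theta-Z\gamma$ and $e_x=\theta(x)-Z_x^T\gamma$. The normal equations give $H(\gamma_\lambda-\gamma)=-\lambda P\gamma_\lambda$, and $Z_x^T=Z_x^TH^-H$. Hence

$$
\operatorname{bias}\{\hat\theta(x)\}=Z_x^T(\gamma_\lambda-\gamma)+a^Te-e_x=b(x)+a^Te-e_x.
$$

A minimizer of $F_e$ predicts $a^Te$ at $x$, so it remains a minimizer when the observation $(x,a^Te)$ is added. Changing this last response to $e_x$ and using linearity gives, with $\tilde e=(e^T,e_x)^T$,

$$
\{(I-\tilde S)\tilde e\}_{n+1}=(1-\kappa)(e_x-a^Te). \tag{A1}
$$

The entries of $(I-\tilde S)\tilde e$ are exchangeable, and by (3) their squares sum to at most $(n+1)\delta^2$. The left-hand side of (A1) thus has second moment at most $\delta^2$. As $\kappa\le1/2$, we obtain $a^Te-e_x=O_p(1/r)$, proving (a).

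For (b), the relation $a=\Pi a$ and (2) give

$$
a_i^2/\|a\|^2\le\Pi_{ii}=Z_{X_i}^TH^-Z_{X_i}\le1/(n\rho_1).
$$

For each $u>0$, the conditional Lindeberg sum for $a^T\epsilon/(\sigma\|a\|)$ is consequently at most

$$
\sigma^{-2}E\big[\epsilon_1^2\,1_{\{|\epsilon_1|>u\sigma(n\rho_1)^{1/2}\}}\mid\mathcal X_n\big]=o_p(1).
$$

The Lindeberg–Feller theorem gives conditional asymptotic normality of this ratio. Part (a) and $r^2v(x)\to\infty$ transfer the limit to (14).

For (c), the inequality $F_{Z\gamma}(\gamma_\lambda)\le F_{Z\gamma}(\gamma)$ gives $\lambda\gamma_\lambda^TP\gamma_\lambda\le\lambda\gamma^TP\gamma$. Both $b(x)$ and $b_\lambda(x)$ have the form $Z_x^T\xi$, where $\xi=-\lambda H^-P\beta$ and $\beta$ is $\gamma_\lambda$ or $\gamma$. Using $\|P\beta\|^2\le\|P\|\beta^TP\beta$, the bound $\|P_S\|\ge r^2$ and (5),

$$
\|\xi\|^2\le\eta^2\gamma^TP\gamma/\|P\|\le8L^2\eta^2pq/r^2.
$$

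If the densities are bounded by $C$, then $E\{Z_{jk}(x)\}\le C/(pq)$. The vector $\xi$ depends only on $\mathcal X_n$, and $Z_x$ is a probability vector, so Jensen's inequality yields

$$
E\{(Z_x^T\xi)^2\mid\mathcal X_n\}\le C\|\xi\|^2/(pq)\le8CL^2\eta^2/r^2.
$$

Both quantities are therefore $o_p(1/r)$. □
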